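\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Fit}{\mathit{Fit}}
\newcommand{\Harm}{\mathit{Harm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quid Pro Quo for Concurrent Tasks:\\ Prior-Free Fair Collaboration under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a collaborative system must share work whose cost only they know. For one task per round, the Quid Pro Quo mechanism of Santos, Fern\'andez Anta and L\'opez Fern\'andez compares the quantiles of these costs. When all are honest, each node bears her \emph{clone cost}: her share of the optimal cost in a system made of independent copies of herself. This is the best guarantee that can be offered to all nodes alike. With several competing tasks, costs are vectors and the quantile rule no longer applies. We determine when its performance can still be achieved.

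In our model, $n$ nodes take distinct roles out of $m$ in each of $T$ rounds, and the set of roles taken must belong to a given family. Cost vectors are bounded, independent across nodes and i.i.d.\ across rounds, with arbitrary private distributions. We prove that the clone costs are always achievable if and only if the family is the set of bases of a matroid. For every matroid, and so for the assignment problem, we give a polynomial-time mechanism with no payments, priors or central entity. Up to an error of $O(n^{5/2}\sqrt{mT\log T})$ in expected total cost, honesty is an equilibrium and secures the clone cost against any coalition. This bound assumes that a node can sample her own distribution. If she cannot, the error is $O(n^{5/2}\sqrt{m\log T}\,T^{4/5})$. The underlying fact is that, under a matroid constraint, interim allocation rules that are each feasible against their own copies are feasible against one another. We also show that, if costs are additive and each node may take up to $\kappa$ of $k$ tasks, the clone costs are always achievable exactly when $\kappa=1$ or $\kappa\ge k$.
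\end{abstract}

\section{Introduction}

Many networked systems work only because their nodes do jobs for each other. The cost of a job to a node changes over time and is known only to that node, who would rather leave the job to somebody else. There is usually no currency with which to pay her, and the designer has no statistics about her costs.

Santos, Fern\'andez Anta and L\'opez Fern\'andez~\cite{QPQ} proposed a simple answer for one task per round. In their Quid Pro Quo (QPQ) mechanism, each node publishes the quantile of her current cost in her own distribution, and the smallest quantile executes the task. A goodness-of-fit test checks that the published values are uniform. With $n$ honest and independent nodes, the expected work per round of a node with distribution $F$ is
\[
\tfrac1n\,\E\min(X_1,\dots,X_n),\qquad X_1,\dots,X_n \text{ i.i.d.\ with law } F .
\]
We call this her \emph{clone cost}. The rule mentions no distribution and compares no utilities. Even so, each node does as well as she would under the optimal allocation in a system of nodes like her.

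The construction depends on costs being numbers. Suppose that a computation task and a communication task arrive together, and that a node can take only one. Comparing quantiles task by task may give both to the same node. Moreover, the optimal rule among clones now depends on their distribution. Nodes whose two costs rise and fall together would share the work in one way, and nodes whose costs are opposed would share it in another. It is not clear that all nodes can receive their clone costs, even from a planner who sees everything.

We show that they can, for the assignment problem and for every matroid constraint, and that a prior-free mechanism achieves this with approximately truthful and possibly colluding nodes. When nodes take one role each and roles are not shared, no other constraint on the set of roles has this property.

\subsection{State of the Art}

Linking mechanisms were introduced by Jackson and Sonnenschein~\cite{JS}. They and their successors~\cite{ET,GBI,BJ} approach efficiency without payments, in several cases with multidimensional types, but the designer must know the distributions.

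The closest work without priors allocates a single resource per round. The analysis of QPQ assumes a perfect test and leaves coalitions open. Yin, Agrawal and Zeevi~\cite{YAZ} treat players with a common unknown distribution, and Dai, Blanchard and Jaillet~\cite{DBJ} rely on audits. Lin, Banerjee, Fikioris and Tardos~\cite{LBFT} give one strategy that is both an approximate equilibrium and a guarantee against coalitions. It obtains fractions $1-1/e$ and $1/2$ of an ideal utility, respectively. Lin et al.~\cite{LOFBT} obtain optimal worst-case guarantees for a single server with queues.

The work nearest to ours is that of Cs\'oka~\cite{Cs}. He shows that individual targets can be guaranteed without priors, provided that they are feasible at every profile of distributions. For a single good he checks this condition for the clone benchmark, his \emph{fair floor}, by means of the quantile rule. He also covers unequal shares. He does not claim that reporting the true distribution is an equilibrium. We settle the feasibility question for multidimensional assignments, where the quantile rule is not available, and we also obtain approximate truthfulness. The deterministic ancestor of the benchmark is Moulin's unanimity bound~\cite{Mo}.

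Feasible interim rules for one item are described by Border's theorem~\cite{Bo}. For matchings there are complexity barriers to any similar description~\cite{GNR}, although feasible rules are mixtures of virtual welfare maximizers~\cite{CDW}. Our compatibility theorem does not need such a description.

Several of our tools are known. Lemma~\ref{l:four} is a case of the induction of valuated matroids through bipartite graphs~\cite{Mu}. Lemma~\ref{l:two} uses the link between discrete convexity and tree metrics~\cite{HM}. Dughmi, Roughgarden and Yan~\cite{DRY} and Dughmi~\cite{Du} used a related semidefiniteness to prove that expected matroid ranks are concave. We include proofs of both lemmas. The potential argument of Proposition~\ref{p:train} follows Blackwell~\cite{Bl}. The pairwise accounts that protect honest players come from Safronov~\cite{Sa} and Cs\'oka et al.~\cite{CLRT}, and are estimated by sampling in~\cite{LOFBT}.

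\subsection{Contributions}

We assume throughout that costs are bounded, independent across players and i.i.d.\ across rounds. The costs of different tasks to one player may be correlated in any way.

\paragraph{Compatibility}
Let each player choose any interim rule that would be feasible if everybody chose it. Under a matroid constraint, all these choices can be honored at once, with no loss. Equivalently, the expected optimum of a random assignment problem with independent rows is at most the average of the corresponding i.i.d.\ optima.

\paragraph{A mechanism}
For every matroid we give a mechanism without payments or priors. Up to an error $O(n^{5/2}\sqrt{mT\log T})$, an honest player bears at most her clone cost whatever the others do, and no strategy does better against honest opponents. This covers lies about her distribution as well as about her costs. If the distributions happen to be equal, every Nash equilibrium is asymptotically optimal.

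\paragraph{No curse of dimensionality}
Learning a distribution on $[0,1]^m$ in transport distance takes exponentially many samples in $m$. Our assignment rule and acceptance test avoid this, and both the error and the running time are polynomial. At the price of an error of order $T^{4/5}$, up to polynomial factors in $n$, $m$ and $\log T$, players need not know their own distributions.

\paragraph{The exact boundary}
With one unshared role per player, the matroid condition is necessary, even for a fully informed planner. With additive costs and up to $\kappa$ of $k$ tasks per player, the clone costs are always achievable exactly when $\kappa=1$ or $\kappa\ge k$.

\subsection{Structure}

Section~\ref{s:def} gives the model and the main theorem. Section~\ref{s:basic} proves the compatibility theorem and builds the parts of the mechanism. Section~\ref{s:mech} analyzes the mechanism and proves the negative results. Section~\ref{s:real} deals with implementation, and Section~\ref{s:conc} lists open questions.

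\section{Definitions}\label{s:def}

\begin{defn}[Problem]
There are $n\ge2$ players, $T\ge2$ rounds, a set $M$ of $m$ \emph{roles}, and a nonempty family $\B$ of $n$-element subsets of $M$. An \emph{assignment} $a=(a_1,\dots,a_n)$ gives the players distinct roles with $\{a_1,\dots,a_n\}\in\B$. In round $t$, player $i$ privately observes a cost vector $c_{i,t}\in[0,1]^M$ with law $F_i$, and an assignment is chosen. All these vectors are independent. Each player minimizes the expected total cost of her roles.
\end{defn}

We identify a role with its unit vector in $\R^M$, so a lottery $q$ over roles costs $\ip{c}{q}$. We write $[n]=\{1,\dots,n\}$. The family $\B$ is the set of bases of a \emph{matroid} if, for all $B,B'\in\B$ and $e\in B\setminus B'$, there is $f\in B'\setminus B$ with $B-e+f\in\B$.

To assign $k\le n$ different tasks, at most one per node, let $M$ consist of the tasks and $n-k$ idle roles of cost zero, and let $\B=\{M\}$. QPQ is the case $k=1$. Other matroids express a choice of roles under nested capacity limits, or a choice of links that must form a spanning tree. Goods are covered by taking the cost to be one minus the value.

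As in~\cite{QPQ}, messages are public, reliable and simultaneous. A missing or invalid message is replaced by a default. A mechanism may toss public coins, which Section~\ref{s:real} obtains from the players. A player may know all the distributions, the whole past and her own current cost. She knows nothing about future costs and coins, or about the current costs of the others. A coalition pools the knowledge of its members.

\begin{defn}[Clone cost]
For $x_1,\dots,x_n\in\R^M$, let $\OPT(x_1,\dots,x_n)=\min_a\sum_i\ip{x_i}{a_i}$. For distributions with bounded support, and independent $X_i\sim F_i$, let
\[
W(F_1,\dots,F_n)=\E\,\OPT(X_1,\dots,X_n),\qquad g(F)=\tfrac1nW(F,\dots,F).
\]
The \emph{clone cost} of player $i$ is $g(F_i)$.
\end{defn}

\begin{defn}[QPQ mechanism]\label{d:qpq}
Consider a mechanism without payments that depends only on $n,M,\B,T$. It prescribes to each player an \emph{honest} strategy, which does not depend on the other players' distributions. It is a \emph{QPQ mechanism with error $\Delta$} if the following hold for all $F_1,\dots,F_n$ and all $i$.
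\begin{enumerate}
\item \emph{Protection.} If $i$ is honest, her expected total cost is at most $Tg(F_i)+\Delta$, for every joint strategy of the others.
\item \emph{No gain.} If the others are honest, the expected total cost of $i$ is at least $Tg(F_i)-\Delta$, for every strategy of hers.
\end{enumerate}
\end{defn}

\begin{defn}[Interim rules]
An \emph{interim rule} consists of a finite set of types, a distribution of full support on it, and a map $q$ from types to lotteries over $M$. Rules $q_1,\dots,q_n$ are \emph{compatible} if, for independent types $\theta_1,\dots,\theta_n$, some random assignment $a$ that depends on the types satisfies $\E[a_i\mid\theta_i]=q_i(\theta_i)$ for all $i$. A rule is \emph{self-compatible} if $n$ copies of it are compatible.
\end{defn}

\begin{thm}[Main theorem]\label{t:main}
For every $n\ge2$ and every family $\B$, the following are equivalent.
\begin{enumerate}
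\item[(i)] $\B$ is the set of bases of a matroid.
\item[(ii)] For all finitely supported distributions on $\R^M$,
\begin{equation}\label{e:div}
W(F_1,\dots,F_n)\le g(F_1)+\dots+g(F_n).
\end{equation}
\item[(iii)] Any $n$ self-compatible interim rules are compatible.
\item[(iv)] There are QPQ mechanisms with error $o(T)$ as $T\to\infty$.
\end{enumerate}
When these hold, the error can be made $O(n^{5/2}\sqrt{mT\log T})$ if each player can sample her own distribution. It can be made $O(n^{5/2}\sqrt{m\log T}\,T^{4/5})$ if she only observes her costs. In both cases the mechanism needs no central entity and, given an independence oracle for the matroid, runs in time polynomial in $n$, $m$ and $T$.
\end{thm}

The constants hidden in these bounds are absolute. The cycle (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(i) is proved in Theorem~\ref{t:div} and Propositions~\ref{p:comp} and~\ref{p:matroid}. Theorem~\ref{t:mech} gives (i)$\Rightarrow$(iv), and Proposition~\ref{p:nec} gives (iv)$\Rightarrow$(ii). Section~\ref{s:real} proves the remaining claims.

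\section{Basic Linking Mechanism}\label{s:basic}

QPQ normalizes the costs, assigns the task, tests the reports and punishes failures. We need a multidimensional version of each step. All distributions in this section have finite support.

\paragraph{Cost normalization}
Fix a deterministic map $A$ that returns an optimal assignment for any $n$ vectors. Write $A_j$ for the role given to the $j$th vector.

\begin{defn}[Clone transform]
A \emph{clone sample} for a distribution $H$ is $Y=(j,y_1,\dots,y_n)$, where $j$ is uniform in $[n]$, the $y_p$ have law $H$, and all are independent. For any vector $x$, let
\[
r(x,Y)=A_j(y_1,\dots,y_{j-1},x,y_{j+1},\dots,y_n),\qquad R_H(x)=\E\, r(x,Y).
\]
\end{defn}

Thus $R_H(x)$ is the lottery obtained by the report $x$ against $n-1$ clones. With one task and no ties, its task coordinate is $\Pr_{X\sim H}[X>x]^{n-1}$, a function of the quantile published in QPQ. The next lemma says that misreporting does not help if the transform matches the actual law of the reports.

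\begin{lem}\label{l:clone}
Let $(c,x)$ be any random pair with $c\sim F$ and $x\sim H$. Then $\E\ip{c}{R_H(x)}\ge g(F)$, with equality if $c=x$.
\end{lem}
\begin{proof}
For $n$ independent copies $(c_j,x_j)$ of the pair,
\[
\E\ip{c}{R_H(x)}=\frac1n\,\E\sum_j\ip{c_j}{A_j(x_1,\dots,x_n)}\ge\frac1n\,\E\,\OPT(c_1,\dots,c_n).
\]
If $c=x$, the assignment is optimal for $c_1,\dots,c_n$.
\end{proof}

\paragraph{Compatibility}
We would like to give every player the lottery computed from her own clones. We now show that this is possible for matroids. We use Edmonds' intersection theorem~\cite[Chapter 41]{Sch}: a point that lies in the independent set polytopes of two matroids is a convex combination of incidence vectors of common independent sets.

In the next two lemmas, $\B$ is the set of bases of a matroid, the vectors $x_3,\dots,x_n$ are fixed, and
\[
K(x,y)=\OPT(x,y,x_3,\dots,x_n).
\]
The function $K$ is symmetric, because the constraint does not distinguish between players.

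\begin{lem}\label{l:four}
For any vectors $u_1,\dots,u_4$, not necessarily distinct,
\[
K(u_1,u_2)+K(u_3,u_4)\ge\min\{K(u_1,u_3)+K(u_2,u_4),\;K(u_1,u_4)+K(u_2,u_3)\}.
\]
\end{lem}
\begin{proof}
Take four special players with costs $u_1,\dots,u_4$ and $n-2$ ordinary players with costs $x_3,\dots,x_n$. We define two matroids on the (player, role) pairs. In the first, a set is independent if its roles are distinct and lie in a common member of $\B$. The second is a partition matroid with $n$ classes of capacity one. One class contains the pairs of special players 1 and 2, another those of special players 3 and 4, and each ordinary player has her own class.

Let $I$ and $J$ be the sets of pairs in optimal assignments for $K(u_1,u_2)$ and $K(u_3,u_4)$, and let $\xi=(\mathbf 1_I+\mathbf 1_J)/2$. The point $\xi$ lies in the first polytope because $I$ and $J$ are independent in the first matroid. It lies in the second because every class has mass one. Hence $\xi$ is a convex combination of common independent sets. Its total mass is $n$, so all these sets have size $n$. Each is therefore an assignment to the ordinary players, one special player $p\in\{1,2\}$ and one special player $q\in\{3,4\}$.

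Let $\lambda_{pq}$ be the total weight of the sets that use $p$ and $q$. Each special player has mass $1/2$, so $\lambda_{13}=\lambda_{24}$, $\lambda_{14}=\lambda_{23}$ and $\lambda_{13}+\lambda_{14}=1/2$. Computing the cost of $\xi$ in two ways gives
\[
\frac{K(u_1,u_2)+K(u_3,u_4)}2\ge\lambda_{13}\big(K(u_1,u_3)+K(u_2,u_4)\big)+\lambda_{14}\big(K(u_1,u_4)+K(u_2,u_3)\big).\qedhere
\]
\end{proof}

\begin{lem}\label{l:two}
If $X,X'\sim F$ and $V,V'\sim F'$ are independent, then
\[
2\,\E K(X,V)\le\E K(X,X')+\E K(V,V').
\]
\end{lem}
\begin{proof}
Work on the union of the two supports, fix a vector $o$ in it, and put
\[
K^o(x,y)=K(x,y)+K(o,o)-K(x,o)-K(y,o).
\]
Lemma~\ref{l:four} applied to $(x,y,z,o)$ gives $K^o(x,y)\ge\min\{K^o(x,z),K^o(z,y)\}$. Taking $z=o$ gives $K^o\ge0$. For every $s\ge0$, the relation $K^o(x,y)>s$ is thus symmetric and transitive. Its indicator matrix consists of disjoint all-ones principal blocks, so it is positive semidefinite. Hence so is $K^o=\int_0^\infty\mathbf 1[K^o>s]\,ds$.

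The signed measure $\sigma=F-F'$ has total mass zero. Therefore
\[
\sum_{x,y}\sigma(x)\sigma(y)K(x,y)=\sum_{x,y}\sigma(x)\sigma(y)K^o(x,y)\ge0,
\]
which is the claim.
\end{proof}

\begin{thm}\label{t:div}
If $\B$ is the set of bases of a matroid, then \eqref{e:div} holds.
\end{thm}
\begin{proof}
For a vector $\nu$ of $n$ nonnegative integers with sum $n$, let $W_\nu$ be the value of $W$ on a profile with $\nu_i$ copies of $F_i$. Put $\Psi(\nu)=W_\nu-\sum_i\nu_ig(F_i)$. If $\nu$ has only one nonzero entry, then $\Psi(\nu)=0$.

Among the maximizers of $\Psi$, choose $\nu$ with the largest Euclidean norm. Suppose that $\nu_i,\nu_j\ge1$ with $i\ne j$. Obtain $\nu'$ by moving one unit from $i$ to $j$, and $\nu''$ by moving one unit from $j$ to $i$. Averaging Lemma~\ref{l:two} over the other $n-2$ vectors gives $2\Psi(\nu)\le\Psi(\nu')+\Psi(\nu'')$. So $\nu'$ and $\nu''$ are also maximizers. But $\|\nu'\|_2^2+\|\nu''\|_2^2=2\|\nu\|_2^2+4$, which contradicts the choice of $\nu$. Hence $\max\Psi=0$, and in particular $\Psi(1,\dots,1)\le0$.
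\end{proof}

\begin{prop}\label{p:comp}
If \eqref{e:div} holds for all profiles, then any $n$ self-compatible interim rules are compatible.
\end{prop}
\begin{proof}
For fixed type distributions, the compatible tuples form a compact convex set. Suppose that $(q_1,\dots,q_n)$ lies outside it. By separation, there are maps $w_i$ from types to $\R^M$ such that $\sum_i\E\ip{w_i(\theta_i)}{q_i(\theta_i)}$ is strictly below the minimum of the same functional over the set. That minimum is $W(G_1,\dots,G_n)$, where $G_i$ is the law of $w_i(\theta_i)$.

Since $q_i$ is self-compatible, $n\,\E\ip{w_i(\theta_i)}{q_i(\theta_i)}$ is the expected cost of a random assignment to $n$ independent players with law $G_i$. So it is at least $ng(G_i)$. This gives $\sum_ig(G_i)<W(G_1,\dots,G_n)$, contradicting \eqref{e:div}.
\end{proof}

\paragraph{Assignment rule}
From here until Section~\ref{s:bounds}, $\B$ is the set of bases of a matroid. Applying $A$ to the players in random order shows that $R_H$, with type distribution $H$, is self-compatible. So $R_{H_1},\dots,R_{H_n}$ are compatible for any $H_1,\dots,H_n$. We need an implementation that is efficient and is also defined on reports outside the supports.

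Algorithm~\ref{a:train} provides one. It maps each report $x$ of player $i$ to a virtual cost $w_i(x)$. The virtual cost of a role rises when $x$ receives that role against the real opponents, and falls when $x$ receives it against clones. The functions $w_i^\ell$ are determined by the samples and are never tabulated.

\begin{algorithm}[ht]
\caption{Training the assignment rule (input $H_1,\dots,H_n$ and an integer $L$)}\label{a:train}
\begin{algorithmic}[1]
\STATE Let $w_i^1(x)=0$ for all $i$ and $x$
\FOR{$\ell=1,\dots,L$}
\STATE Let $a^\ell(x_1,\dots,x_n)=A\big(w_1^\ell(x_1),\dots,w_n^\ell(x_n)\big)$
\STATE Draw independently $Z^\ell\sim H_1\times\dots\times H_n$ and a clone sample $Y_i^\ell$ for each $H_i$
\STATE Let $w_i^{\ell+1}(x)=w_i^\ell(x)+a_i^\ell(x,Z_{-i}^\ell)-r(x,Y_i^\ell)$ for all $i$ and $x$
\ENDFOR
\STATE Output the rule that applies $a^\ell$ for a uniformly random $\ell\in[L]$
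\end{algorithmic}
\end{algorithm}

Write $\bar a=\frac1L\sum_\ell a^\ell$. With a fresh $Z\sim H_1\times\dots\times H_n$, define the interim lottery and the training error of player $i$ by
\[
P_i(x)=\E_Z\,\bar a_i(x,Z_{-i}),\qquad \eta_i=\E_{x\sim H_i}\|P_i(x)-R_{H_i}(x)\|_1 .
\]

\begin{prop}\label{p:train}
With probability at least $1/2$, we have $\eta_i\le4\sqrt{mn/L}$ for all $i$.
\end{prop}
\begin{proof}
Let $\Phi_\ell=\sum_i\E_{x\sim H_i}\|w_i^\ell(x)\|_2^2$. Condition on the first $\ell-1$ steps, and let $G_i$ be the law of $w_i^\ell(x)$ for $x\sim H_i$. Since $a^\ell$ is optimal for the virtual costs,
\[
\sum_i\E\ip{w_i^\ell(x)}{a_i^\ell(x,Z^\ell_{-i})}=\E\sum_i\ip{w_i^\ell(Z_i^\ell)}{a_i^\ell(Z^\ell)}=W(G_1,\dots,G_n).
\]
By Lemma~\ref{l:clone}, $\E\ip{w_i^\ell(x)}{r(x,Y_i^\ell)}\ge g(G_i)$. Each increment in line 5 has squared norm at most 2. Hence, by Theorem~\ref{t:div}, the conditional expectation of $\Phi_{\ell+1}$ is at most
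\[
\Phi_\ell+2\Big(W(G_1,\dots,G_n)-\sum_ig(G_i)\Big)+2n\le\Phi_\ell+2n .
\]
Thus $\E\Phi_{L+1}\le2nL$.

For fixed $i$ and $x$, the conditional means of the $L$ increments add up to $L(P_i(x)-R_{H_i}(x))$. This vector differs from $w_i^{L+1}(x)$ by a martingale whose expected squared norm is at most $2L$. Therefore
\[
\E\sum_i\E_{x\sim H_i}\|P_i(x)-R_{H_i}(x)\|_2^2\le\frac{2(2nL)+2(2nL)}{L^2}=\frac{8n}L .
\]
By Cauchy--Schwarz, $\E\sum_i\eta_i^2\le8mn/L$. Markov's inequality completes the proof.
\end{proof}

\paragraph{Acceptance test}
We do not test whether the reports of player $j$ follow $H_j$. We only test the two consequences that matter. Let $x_s=(x_{1,s},\dots,x_{n,s})$ be the reports used in round $s$, and let $H_{j,t}$ be the empirical law of $x_{j,1},\dots,x_{j,t}$. The first statistic compares the lotteries of $j$ with those she would obtain against her own history:
\[
\Fit_j(t)=\sum_{s\le t}\|P_j(x_{j,s})-R_{H_{j,t}}(x_{j,s})\|_1 .
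\]
For one task, this is a comparison of declared and empirical quantiles, much like the test in QPQ.

The second statistic is the pairwise account of~\cite{Sa,CLRT}. For a report profile $x$, let $\varphi_i(x)=\ip{x_i}{\bar a_i(x)}$. For $S\subseteq[n]$, let $\varphi_i^S(x)$ be its expectation when every $x_p$ with $p\notin S$ is redrawn independently from $H_p$. For $j\ne i$, put
\[
D_{ij}=\varphi_i^{\{i\}\cup[j]}-\varphi_i^{\{i\}\cup[j-1]},\qquad\Harm_{ij}(t)=\sum_{s\le t}D_{ij}(x_s).
\]
Then $|D_{ij}|\le1$, and $D_{ij}$ has mean zero when $x_j\sim H_j$ and the other reports are fixed. The differences telescope to
\begin{equation}\label{e:tele}
\varphi_i(x)=\ip{x_i}{P_i(x_i)}+\sum_{j\ne i}D_{ij}(x).
\end{equation}

\paragraph{Punishment}
A player who fails a test is \emph{suspended} for all later rounds. She still receives roles but, as in QPQ, her reports are replaced by random ones. A player who is not suspended is \emph{active}.

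\section{The Clone Quid Pro Quo Mechanism}\label{s:mech}

We round all costs to the grid $\Gamma=\{0,1/T,\dots,1\}^M$. This changes each player's total cost, and each $Tg(F_i)$, by at most 1. The discarded digits only serve as private randomness. So we assume from now on that every $F_i$ is supported on $\Gamma$. Note that $\ln|\Gamma|=O(m\ln T)$.

Fix an integer $1\le L\le T$ and a large absolute constant $C$, and put
\[
\eps=n^{3/2}\sqrt{m\ln T/L}.
\]
In particular, $\eps T\ge n^{3/2}\sqrt{mT\ln T}\ge1$. The mechanism is Algorithm~\ref{a:main}. An honest player $i$ fills her table with independent samples from $F_i$, and then publishes her true costs.

\begin{algorithm}[ht]
\caption{Clone Quid Pro Quo (all random choices use public coins)}\label{a:main}
\begin{algorithmic}[1]
\STATE Each player $j$ publishes a table of $L^2$ vectors of $\Gamma$; let $H_j$ be its empirical law
\STATE Repeat Algorithm~\ref{a:train} until $\eta_j\le5\sqrt{mn/L}$ for all $j$
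\FOR{each round $t$}
\STATE Each active player $j$ publishes $x_{j,t}\in\Gamma$
\STATE For each suspended player $j$, draw $x_{j,t}\sim H_j$
\STATE Draw $\ell$ uniformly from $[L]$ and assign the roles $a^\ell(x_t)$
\STATE Suspend each active $j$ with $\Fit_j(t)>C\eps T$, or with $\Harm_{ij}(t)>C\eps T$ for some $i\ne j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Formal Analysis}

We prove the following properties in order.
\begin{enumerate}
\item An honest table represents the true distribution well enough, whatever the other tables are.
\item An honest player is rarely suspended, and is protected against all the others.
\item No strategy gains much against honest players.
\end{enumerate}
To prepare for Section~\ref{s:real}, we only assume that the trained rule has $\eta_j\le6\sqrt{mn/L}$ for all $j$. We also allow an error of at most 1 in each statistic of line 7.

\paragraph{Samples}
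Let $\hat F$ be the empirical law of $s$ independent samples from a distribution $F$ on $\Gamma$. Let $\mathcal H$ be a fixed finite family of functions $\Gamma\to[-2,2]$. By Hoeffding's inequality and a union bound, with probability at least $1-T^{-2}$,
\begin{equation}\label{e:hoef}
\max_{h\in\mathcal H}|\E_{\hat F}h-\E_Fh|=O\Big(\sqrt{\ln(T|\mathcal H|)/s}\Big).
\end{equation}
On this event the same bound holds for every convex combination of members of $\mathcal H$, even one whose weights depend on the samples.

\begin{lem}\label{l:stream}
With probability at least $1-T^{-2}$, both $\max_{x\in\Gamma}\|R_{\hat F}(x)-R_F(x)\|_1$ and $|g(\hat F)-g(F)|$ are $O(n^{3/2}\sqrt{m\ln T/s})$.
\end{lem}
\begin{proof}
For $u\in\{-1,1\}^M$ and $j\in[n]$, consider $\ip{u}{A_j(y_1,\dots,y_n)}$. Let $\mathcal H$ contain all functions obtained from these by fixing all but one of the $y_p$ in $\Gamma$. Add the function $x\mapsto\ip{x}{R_F(x)}$. Then $\ln|\mathcal H|=O(nm\ln T)$.

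Assume \eqref{e:hoef}, and change the laws of the $n-1$ clones from $\hat F$ to $F$ one at a time. Each change moves the expectation of $\ip{u}{A_j}$ by $O(\sqrt{nm\ln T/s})$. Summing over the changes, averaging over $j$ and maximizing over $u$ gives the first bound. By Lemma~\ref{l:clone},
\[
g(\hat F)-g(F)=\E_{\hat F}\ip{x}{R_{\hat F}(x)-R_F(x)}+(\E_{\hat F}-\E_F)\ip{x}{R_F(x)},
\]
which gives the second.
\end{proof}

\begin{lem}\label{l:table}
With probability at least $1-2T^{-2}$, the table of an honest player $j$ is \emph{good}, in the following sense. For all tables of the others and every trained rule with $\eta_j\le6\sqrt{mn/L}$:
\begin{enumerate}
\item[(a)] $\big|(\E_{z\sim H_j}-\E_{z\sim F_j})\ip{u}{\bar a_p(z,x_{-j})}\big|=O(\eps)$ for all $p\in[n]$, $u\in\Gamma$ and $x_{-j}\in\Gamma^{n-1}$;
\item[(b)] $\E_{z\sim F_j}\|P_j(z)-R_{F_j}(z)\|_1=O(\eps)$.
\end{enumerate}
\end{lem}
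\begin{proof}
A trained rule is determined by its samples, which are $(n+n^2)L$ vectors of $\Gamma$ and $nL$ indices. So all possible rules belong to a class of size $\exp(O(n^2Lm\ln T))$ that does not depend on the tables. For each rule in this class, put into $\mathcal H$ the functions of $z$ that appear in (a). Also put in all functions
\[
h(z)=\Big\|\frac1L\sum_{b=1}^L\big(\bar a_j(z,\tilde Z^b_{-j})-r(z,\tilde Y^b)\big)\Big\|_1,\qquad\tilde Z^b\in\Gamma^n,\quad\tilde Y^b\in[n]\times\Gamma^n .
\]
We still have $\ln|\mathcal H|=O(n^2Lm\ln T)$. With $s=L^2$, the bound in \eqref{e:hoef} is $O(\eps)$. Assume that this bound and Lemma~\ref{l:stream} hold for $\hat F=H_j$. Then (a) holds.

For (b), let $\psi(z)$ be the expectation of $h(z)$ when the $\tilde Z^b$ have law $H_1\times\dots\times H_n$, the $\tilde Y^b$ are clone samples for $H_j$, and all are independent. The summands are then i.i.d., have mean $P_j(z)-R_{H_j}(z)$, and have squared Euclidean norm at most 2. By Jensen's inequality and Cauchy--Schwarz,
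\[
0\le\psi(z)-\|P_j(z)-R_{H_j}(z)\|_1\le\sqrt{2m/L}.
\]
Since $\psi$ is a convex combination of members of $\mathcal H$,
\[
\E_{F_j}\|P_j-R_{H_j}\|_1\le\E_{F_j}\psi\le\E_{H_j}\psi+O(\eps)\le\eta_j+\sqrt{2m/L}+O(\eps)=O(\eps).
\]
By Lemma~\ref{l:stream}, replacing $R_{H_j}$ with $R_{F_j}$ adds another $O(\eps)$.
\end{proof}

\paragraph{Honest players}
We call lines 1 and 2 the \emph{set-up}. The costs in the rounds that follow are independent of it.

\begin{lem}\label{l:pass}
Fix a set-up in which the table of an honest player $i$ is good. If $C$ is large enough, then $i$ is suspended with probability $O(1/T)$, for every joint strategy of the others.
\end{lem}
\begin{proof}
Let $\hat F_t$ be the empirical law of $c_{i,1},\dots,c_{i,t}$. While $i$ is active, her reports are her costs, so
\[
\Fit_i(t)\le\sum_{s\le T}\|P_i(c_{i,s})-R_{F_i}(c_{i,s})\|_1+t\max_{x\in\Gamma}\|R_{F_i}(x)-R_{\hat F_t}(x)\|_1 .
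\]
The sum has i.i.d.\ terms in $[0,2]$, with mean $O(\eps)$ by Lemma~\ref{l:table}(b). Apply Hoeffding's inequality to it, and apply Lemma~\ref{l:stream} for each $t$. With probability $1-O(1/T)$, the right side is $O(\eps T)$ for all $t$.

Now fix $p\ne i$ and a round in which $i$ is active. Given the past and the other reports $x_{-i}$, her report has law $F_i$. So the conditional mean of $D_{pi}$ is
\[
(\E_{z\sim F_i}-\E_{z\sim H_i})\,\varphi_p^{\{p\}\cup[i]}(z,x_{-i}).
\]
This is an average of the differences in Lemma~\ref{l:table}(a) with $u=x_p$, so it is $O(\eps)$. Apply Azuma's inequality to the account stopped at the suspension of $i$, and take a union bound over $p$ and $t$. With probability $1-O(1/T)$, every $\Harm_{pi}(t)$ that is tested is at most $O(\eps T)+O(\sqrt{T\ln(nT)})=O(\eps T)$.

None of these constants depends on $C$. Choose $C$ so that both bounds are below $C\eps T-1$.
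\end{proof}

\begin{prop}[Protection]\label{p:prot}
For every joint strategy of the others, the expected total cost of an honest player $i$ is at most $Tg(F_i)+O(n\eps T)$.
\end{prop}
\begin{proof}
A table that is not good contributes $O(1)$ to the expectation, so fix a set-up with a good table. By Lemma~\ref{l:pass}, $x_{i,t}=c_{i,t}$ for all $t$, except with probability $O(1/T)$. Hence the expected cost of $i$ is at most $\E\sum_t\varphi_i(x_t)+O(1)$.

Expand this by \eqref{e:tele}. By Lemmas~\ref{l:table}(b) and~\ref{l:clone}, the first term contributes at most
\[
T\,\E_{c\sim F_i}\ip{c}{P_i(c)}+O(1)\le Tg(F_i)+O(\eps T).
\]
Now fix $j\ne i$. Player $j$ passed the test in all her active rounds except possibly the last. So the sum of $D_{ij}(x_t)$ over these rounds is at most $C\eps T+2$. In each later round, $x_{j,t}$ is drawn from $H_j$ independently of the past and of the other reports, so $D_{ij}(x_t)$ has conditional mean zero. Summing over $j$ completes the proof.
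\end{proof}

\paragraph{Players' strategies}
A dishonest player may publish any table, and may adapt her reports to everything she has seen.

\begin{prop}[No gain]\label{p:gain}
If all the others are honest, every strategy of player $i$ has expected total cost at least $Tg(F_i)-O(n\eps T)$.
\end{prop}
\begin{proof}
Costs are nonnegative, and the other tables are all good except with probability at most $2nT^{-2}$. So, at a loss of $O(n)$, we may fix a set-up in which they are good.

Condition on the past, on $c_{i,t}$ and on $x_{i,t}$. The other reports of round $t$ are independent. That of player $j$ has law $F_j$ if she is active, and $H_j$ otherwise. Replace each $F_j$ by $H_j$ in turn, using Lemma~\ref{l:table}(a) with $p=i$ and $u=c_{i,t}$. It follows that the expected total cost of $i$ is at least
\begin{equation}\label{e:interim}
\E\sum_t\ip{c_{i,t}}{P_i(x_{i,t})}-O(n\eps T).
\end{equation}

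Let $\tau$ be the last round in which $i$ is active, and let $s=\tau-1$. If $s\ge1$, she passed the test in round $s$. Let $\hat F_s$ be the empirical law of her first $s$ true costs. On every sample path,
\[
\sum_{t\le s}\ip{c_{i,t}}{P_i(x_{i,t})}\ge\sum_{t\le s}\ip{c_{i,t}}{R_{H_{i,s}}(x_{i,t})}-\Fit_i(s)\ge s\,g(\hat F_s)-C\eps T-1 .
\]
The last step applies Lemma~\ref{l:clone} to the pair $(c_{i,t},x_{i,t})$ with $t$ uniform in $[s]$. By Lemma~\ref{l:stream}, with probability at least $1-1/T$ we have $t\,|g(\hat F_t)-g(F_i)|=O(\eps T)$ for all $t\le T$ simultaneously, and hence for $t=s$. The term of round $\tau$ is nonnegative. So the first $\tau$ terms of \eqref{e:interim} have expected sum at least $(\E\tau-1)g(F_i)-O(\eps T)$.

The event $t>\tau$ is determined before round $t$. On this event, $x_{i,t}\sim H_i$ is independent of $c_{i,t}\sim F_i$. By Lemma~\ref{l:clone} and the definition of $\eta_i$, the conditional mean of the $t$th term is at least $g(F_i)-\eta_i$. These terms therefore contribute at least $(T-\E\tau)g(F_i)-O(\eps T)$. Adding the two parts proves the claim.
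\end{proof}

Together, the two propositions give the following.

\begin{thm}\label{t:mech}
For every matroid, Algorithm~\ref{a:main} is a QPQ mechanism with error $O(n\eps T)$. For $L=T$, the error is $O(n^{5/2}\sqrt{mT\log T})$.
\end{thm}

\subsubsection{Fairness}

The next corollary spells out what Definition~\ref{d:qpq} provides, and shows that its benchmark cannot be improved.

\begin{cor}
Consider a QPQ mechanism with error $\Delta$.
\begin{enumerate}
\item For every profile of distributions, honesty is a $2\Delta$-Nash equilibrium.
\item Under honest play, and in every Nash equilibrium, player $i$ has expected cost at most $Tg(F_i)+\Delta$. If all distributions are equal, the expected total cost is within $n\Delta$ of the full-information optimum.
\item Suppose that some other procedure gives every player $i$ expected cost at most $T\gamma(F_i)+o(T)$ at every profile. Then $\gamma(F)\ge g(F)$ for every $F$.
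\end{enumerate}
\end{cor}
\begin{proof}
The first claim combines protection and no gain. In an equilibrium, a player does at least as well as by being honest, which gives the individual bound. At the profile $(F,\dots,F)$, the full-information optimum is $nTg(F)$. This gives the rest of the second claim, and also the third.
\end{proof}

\subsubsection{Bounds}\label{s:bounds}

We now show where the result ends. The family $\B$ is again arbitrary.

\begin{prop}\label{p:nec}
If there are QPQ mechanisms with error $o(T)$, then \eqref{e:div} holds for all profiles.
\end{prop}
\begin{proof}
Applying one positive affine map to all costs preserves \eqref{e:div}, so we may assume that they lie in $[0,1]$. Under honest play, the expected total cost is at least $TW(F_1,\dots,F_n)$ and at most $T\sum_ig(F_i)+o(T)$.
\end{proof}

\begin{prop}\label{p:matroid}
If any $n$ self-compatible interim rules are compatible, then $\B$ is the set of bases of a matroid.
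\end{prop}
\begin{proof}
For $B\in\B$, the rule with a single type and the uniform lottery on $B$ is self-compatible: assign $B$ in random order. Let $B,B'\in\B$ and $e\in B\setminus B'$. Give the rule of $B$ to the first $n-1$ players and the rule of $B'$ to player $n$. Take a random assignment that implements these rules.

One of the first $n-1$ players receives $e$ with probability $(n-1)/n$. So, with probability $1/n$, these players occupy exactly $B-e$. Player $n$ then has a role $f\in B'$ outside $B-e$, and $f\ne e$ because $e\notin B'$. Hence $f\in B'\setminus B$ and $B-e+f\in\B$.
\end{proof}

Finally, suppose that a node can execute several tasks in a round. There are $k$ tasks, and each goes to exactly one player. A player takes at most $\kappa$ of them, where $n\kappa\ge k$, and her costs add up. Define $\OPT$, $W$, $g$ and QPQ mechanisms as before.

Inequality \eqref{e:div} already fails for $n=2$, $k=4$ and $\kappa=2$. Let $F_1$ be uniform on $(1,1,0,0)$ and $(0,0,1,1)$. Let $F_2$ be uniform on $(2,0,1,1)$, $(0,2,1,1)$, $(1,1,2,0)$ and $(1,1,0,2)$. Then $g(F_1)=1/2$ and $g(F_2)=5/4$, but $W(F_1,F_2)=2$.

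For the general case we use a classical fact~\cite{BDK,Bol}. Let $Q=-Q$ be a polytope, with support function $h_Q(x)=\max_{v\in Q}\ip{x}{v}$. Suppose that $h_Q$ has \emph{negative type}, that is, $\sum_{x,y}\sigma(x)\sigma(y)h_Q(x-y)\le0$ for every finitely supported signed measure $\sigma$ of mass zero. Then $Q$ is a Minkowski sum of segments, so all its faces are centrally symmetric.

\begin{thm}\label{t:cap}
Let $n\ge2$ and $n\kappa\ge k$. If $\kappa=1$ or $\kappa\ge k$, there are QPQ mechanisms with error $o(T)$. If $2\le\kappa<k$, then \eqref{e:div} fails for some profile, so even a fully informed planner cannot give every player her clone cost.
\end{thm}
\begin{proof}
The case $\kappa=1$ is the assignment problem of Section~\ref{s:def}. If $\kappa\ge k$, then $\OPT$ and $g$ are sums over the tasks, and we run one copy of the mechanism for each task. Within one copy, what a player learns about the other tasks only serves as private randomness, so the errors add up.

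Let $2\le\kappa<k$, and suppose that \eqref{e:div} always holds. Every task is executed exactly once, so a common positive affine map again extends \eqref{e:div} to finitely supported laws on $\R^k$. Extend $W$ multilinearly to signed measures. For two such laws $F$ and $F'$, put
\[
\sigma=\tfrac12(F-F'),\qquad H=(1-\theta)\delta_0+\tfrac\theta2(F+F'),
\]
where $\delta_0$ is the point mass at the zero vector and $0<\theta<1$. Let $\omega=W(\sigma,\sigma,H,\dots,H)$. Inequality \eqref{e:div} at the profile $(H+\theta\sigma,H-\theta\sigma,H,\dots,H)$ reads
\[
ng(H)-\theta^2\omega\le ng(H)+(n-1)\theta^2\omega+o(\theta^2)\qquad(\theta\to0).
\]
Hence $W(\sigma,\sigma,\delta_0,\dots,\delta_0)\ge0$. By scaling, this holds for every finitely supported $\sigma$ of mass zero.

Put $d=\min(k,2\kappa)$, so that $d\ge\kappa+1$ and $k-d\le(n-2)\kappa$. For $x\in\R^d$, let $\tilde x\in\R^k$ have entries $x_e-\Lambda$ for $e\le d$, and $\Lambda$ for $e>d$. Let $x,y$ range over a finite set, and take $\Lambda$ large. At the profile $(\tilde x,\tilde y,0,\dots,0)$, an optimal allocation gives exactly the first $d$ tasks to the first two players. Therefore
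\[
\OPT(\tilde x,\tilde y,0,\dots,0)=-\Lambda d+\tfrac12\sum_{e\le d}(x_e+y_e)-h_Q(x-y),
\]
where
\[
Q=\mathrm{conv}\{\mathbf 1_S-\tfrac12\mathbf 1:\ S\subseteq[d],\ d-\kappa\le|S|\le\kappa\}=-Q .
\]
The first two terms vanish when summed against $\sigma(x)\sigma(y)$. So $h_Q$ has negative type.

Now take the face of $Q$ on which $|S|=\kappa$ and $[\kappa-2]\subseteq S\subseteq[\kappa+1]$. Its vertices correspond to the choices of two of the three tasks $\kappa-1,\kappa,\kappa+1$. This face is a triangle, which is not centrally symmetric. This is a contradiction.
\end{proof}

\section{Implementing the mechanism in real environments}\label{s:real}

We return to matroids and prove the remaining claims of Theorem~\ref{t:main}.

\paragraph{Players who do not know their distributions}
Take $L=\lfloor T^{2/5}\rfloor$. In the first $L^2$ rounds, use a fixed assignment and let the published costs form the tables. Then run Algorithm~\ref{a:main} from line 2 for the remaining rounds, with $\Gamma$, $\eps$ and the thresholds still defined from $T$. Honesty now just means publishing the current cost in every round.

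The others can see an honest table while they build their own. This does no harm, since Lemma~\ref{l:table} holds for all their tables simultaneously. The proofs of Propositions~\ref{p:prot} and~\ref{p:gain} therefore apply to the remaining rounds. The total error is
\[
L^2+O(n\eps T)=O\big(n^{5/2}\sqrt{m\log T}\;T^{4/5}\big).
\]

\paragraph{Running time}
The map $A$ is a weighted matroid intersection on the (player, role) pairs, so it is computable in polynomial time~\cite[Chapter 41]{Sch}. Virtual costs are integer vectors with entries of absolute value at most $L$. During training, we store the samples and the vectors $w_j^\ell(Z_j^\ell)$. For any $x$, line 5 of Algorithm~\ref{a:train} then gives $w_i^\ell(x)$ with fewer than $\ell$ calls to $A$. So one training run takes $O(nL^2)$ calls, and applying the rule takes $O(nL)$.

The tests and the errors $\eta_j$ involve polynomially many coordinates of $P_j(x)$ and $R_H(x)$, and polynomially many values $\varphi_i^S(x)$. Each is the mean of a variable in $[0,1]$ that we can sample in polynomial time. With polynomially many fresh samples, all the estimates are within $1/(2mT)$ of their means, except with probability $1/T$. Every test statistic is then correct within 1, and every $\eta_j$ within $1/T\le\sqrt{mn/L}$. So line 2 accepts every rule with errors at most $4\sqrt{mn/L}$, and only rules with errors at most $6\sqrt{mn/L}$. By Proposition~\ref{p:train}, we may stop after $\lceil\log_2T\rceil$ attempts, with failure probability $O(1/T)$.

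Compare this process with an ideal one that corrects every inaccurate estimate and trains until it succeeds. The analysis of Section~\ref{s:mech} covers the ideal process. The two coincide except with probability $O(1/T)$, so expected costs differ by $O(1)$.

\paragraph{No central entity}
Every computation is a function of public messages and public coins, so each node can carry it out herself. Whenever coins are needed, all players simultaneously publish bit strings, and their exclusive or is used. Honest players choose their strings uniformly. This is a jointly controlled lottery, as suggested in~\cite{QPQ}. The result is uniform and independent of the past if at least one player is honest, which is the case in both parts of Definition~\ref{d:qpq}. This completes the proof of Theorem~\ref{t:main}.

\section{Conclusion and future work}\label{s:conc}

The performance of QPQ comes from the fact that players can separately choose interim rules that work among their clones, and still be served together. For one task this follows from the quantile rule. With one unshared role per player, we have shown that it holds exactly for matroids. There it yields a prior-free mechanism that is approximately truthful and, up to a sublinear error, gives the best common guarantee against coalitions.

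Some limits remain. Honesty is an approximate equilibrium, and we do not know whether it can be made exact. The mechanism holds each player at her clone cost, so it does not distribute the surplus when \eqref{e:div} is strict. In particular, it need not be Pareto efficient when the distributions differ. How much of that surplus can be distributed truthfully is open. So is the best approximation to the clone costs for the capacities excluded by Theorem~\ref{t:cap}. Finally, we have not optimized the dependence on $n$ or the exponent $4/5$, and we have not treated costs that are correlated across players.

\end{document}
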